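# Causal Transformer Gradients Cannot Be Approximated in Near Linear Time Unless Hopcroft's Problem Can Be Solved Faster

Claude

*Autonomous unpublished manuscript*

## Abstract

Liang, Sha, Shi, Song and Zhou approximate the gradient of a transformer on $n$ tokens in time $n^{1+o(1)}$, also with a causal mask and a general loss. Their cost per token is polynomial in the rank $k=n^{o(1)}$ of an approximation to the attention matrix. Can this overhead be removed? We show that under the causal mask it is optimal up to a constant power, unless the $n^{4/3}$ bound for Hopcroft's point–line incidence problem can be improved by a factor $k^{\Omega(1)}$. To our knowledge, this is the first conditional time lower bound inside the regime where attention takes almost linear time. If Hopcroft's problem needs time $n^{4/3-o(1)}$, it follows that the entry bound $o(\sqrt{\log n})$ cannot be relaxed to $c\sqrt{\log n}$ for any $c>0$. It also follows that the mask has a polynomial price: for some parameters the bidirectional gradient takes time $n\operatorname{polylog}n$, while the causal gradient needs time $n^{1+\Omega(1)}$.

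## 1 Introduction

Large language models are trained on long contexts, and direct evaluation of self-attention takes time quadratic in the context length $n$. Alman and Song [AS23, AS24] used polynomial approximation to bring one layer and its gradient down to $n^{1+o(1)}$. They assume dimension $O(\log n)$ and query and key entries of size $o(\sqrt{\log n})$. Liang, Sha, Shi, Song and Zhou [LSS+24] extended the method to several layers, general losses and the causal mask.

Known lower bounds apply far from this regime. They say nothing about the $n^{o(1)}$ factor, which exceeds every power of $\log n$. They also leave room for an almost linear algorithm with entries up to a small constant times $\sqrt{\log n}$. We address both questions for causal models, using the mask and the general loss that [LSS+24] allows.

### 1.1 Key background

**Definition 1.1 (Masked self-attention).** For $X\in\mathbb R^{n\times d}$ and $W_Q,W_K,W_V\in\mathbb R^{d\times d}$, put $Q=XW_Q$, $K=XW_K$ and $V=XW_V$. For a mask $M\in\{0,1\}^{n\times n}$, let
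$$A=\exp(QK^\top/d),\quad D=\operatorname{diag}((M\odot A)\mathbf 1_n),\quad f=D^{-1}(M\odot A),\quad \mathsf{Attn}(X)=fV,$$
where $\exp$ acts entrywise. The *causal* mask has $M_{ij}=1$ exactly when $j\le i$. The *full* mask is all ones.

**Definition 1.2 (Multi-layer transformer).** An $m$-layer transformer computes $T_0=\mathsf h_0(X)$ and $T_i=\mathsf h_i(\mathsf{Attn}_i(T_{i-1}),T_{i-1})$ for $i\in[m]$. Each $\mathsf h_i$ acts on every token separately. Its second argument permits residual connections.

**Definition 1.3 (Degree and rank).** For a bound $B\ge1$ on the entries of $Q$ and $K$, define
$$\kappa:=\frac{\log n}{B^2},\qquad g:=\Big\lceil\frac{\log n}{\log(1+\kappa)}\Big\rceil,\qquad k:=\binom{d+g}{d}.$$

Degree $O(g)$ suffices to approximate $\exp$ on $[-B^2,B^2]$ within $1/\operatorname{poly}(n)$ [AA22]. The resulting approximation of $A$ has rank $k^{O(1)}$. In [LSS+24], the entry bound comes in through their Lemma C.13.

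### 1.2 Our contributions

**Theorem 1.4 (Main result, informal version of Theorems 4.1 and 4.2).** Let $d$ lie between a large constant and $O(\log n)$, and let $k\le\operatorname{poly}(n)$. The gradient of a constant-depth causal transformer can be approximated in time $n\cdot k^{O(1)}$. For some constant $\delta>0$, time $n\cdot k^{\delta}$ would give an $\widetilde O(n^{4/3}/k^{\delta})$ algorithm for Hopcroft's problem.

Under the hypotheses of Section 3.2, the theorem has three consequences (Corollary 4.4).

- **The threshold is exact.** For $d=\Theta(\log n)$, entries of size $c\sqrt{\log n}$ need time $n^{1+\Omega(1)}$, however small the constants are.
- **The $o(1)$ is determined up to a constant factor.** For $d=\Theta(\log n)$ and constant entries, the complexity is $n^{1+\Theta(\log\log\log n/\log\log n)}$. This uses the strong form of the hypothesis.
- **The mask has a polynomial price.** For $d=\lfloor\log n/(8\log\log n)\rfloor$ and $B=\lfloor\log n\rfloor$, the full mask costs $\widetilde O(n)$ and the causal mask costs $n^{1+\Omega(1)}$.

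## 2 Related Work

**Attention acceleration.** Prefix sums apply a causally masked low-rank matrix at the cost of its rank per token [KVPF20, LLS+24]. Section I of [LSS+24] uses this for gradients. Recursive halving splits a causal instance into unmasked ones of total length $O(n\log n)$ [HJK+24], which suggests that the mask costs only a logarithmic factor.

**Hardness of attention.** Near-quadratic lower bounds under the Strong Exponential Time Hypothesis (SETH) appear in [KWH23, AS23, AS24]. With large entries they extend to dimension $2^{O(\log^*n)}$ [GHS+25] and to every constructible superconstant dimension [SXY26]. Other work treats coarse approximation [HAP+26] and many heads and layers [SXYY26]. Huang and Chen [HC26] match the best maximum-inner-product bounds in fixed dimension, with near linear time for $d\le3$.

**Hopcroft's problem.** Geometric divide and conquer [Cha93, Mat93] led to the $O(n^{4/3})$ algorithm of Chan and Zheng [CZ22]. Erickson proved a matching lower bound for partitioning algorithms [Eri96] and used the problem as a source of hardness [Eri95].

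**Origins of the tools.** Chen [Che20] used recursive Chinese remaindering to turn Boolean orthogonality into low-dimensional integer orthogonality. Saha, Xu and Ye [SXY26] removed the $\log^*n$ loss with number fields in which primes split completely. Theirs is the closest earlier construction to our Appendix B, which goes in the opposite direction. Our number-field step imitates the multiplication algorithm of Chudnovsky and Chudnovsky [CC88], using the towers behind number-field codes [Gur03]. Isolating one inner product with rescaled copies of a kernel is an idea from [ACSS20, AG24]. Our bidirectional algorithm is a simple case of the multimodular method of Kedlaya and Umans [KU11].

**Roadmap.** Section 3 defines the problems. Section 4 states the results, and Section 5 explains the ideas. Section 6 gives extensions, and Section 7 concludes. The appendix contains the proofs.

## 3 Preliminary

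**Notations.** Logarithms are binary, $\odot$ is the entrywise product, and $\|\cdot\|_\infty$ is the largest absolute entry. The notation $\widetilde O$ hides powers of $\log n$, and *near linear* means $\widetilde O(n)$. Algorithms are randomized with bounded error and run on a word RAM with $O(\log n)$-bit words. The parameters $d=O(\log n)$, $B\le n^{O(1)}$ and $g$ are positive integers computable in time $O(n)$.

### 3.1 Loss function and gradient problem

The loss is $L=\sum_{i=1}^n\mathsf{loss}((T_m)_i,Y_i)$, where $Y_i\in\mathbb R^d$ is a label. We assume that $\mathsf{loss}$ and the $\mathsf h_i$ are *tame*. This means that on polynomially bounded inputs, they and their Jacobians are $n^{O(1)}$-bounded, $n^{O(1)}$-Lipschitz, and computable to inverse-polynomial accuracy in polylogarithmic time. An example is the *squared hinge loss*
$$\mathsf{loss}(o,y)=\max\{0,\langle o,y\rangle\}^2 .$$

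**Definition 3.1 (Gradient approximation).** The input consists of $X$, the labels, and the weights of a constant number of layers, all fixed-point numbers with $O(\log n)$ bits. It is promised that $\|Q\|_\infty,\|K\|_\infty\le B$ in every layer. The task is to approximate the gradient of $L$ with respect to $X$ and all attention weights, with entrywise error $1/\operatorname{poly}(n)$. According to the mask, we call this problem $\mathsf{CausalGrad}(n,d,B)$ or $\mathsf{FullGrad}(n,d,B)$.

A problem is solvable in time $T$ if it has an $O(T)$ algorithm for every choice of the constants in the bit length and the accuracy. Exponents written $O(1)$ in upper bounds may depend on these constants and on the model.

### 3.2 Hopcroft's problem

The input is a set of $n$ points and $n$ nonvertical lines in the plane, given by rationals with $O(\log n)$ bits. The task is to decide whether some point lies on some line.

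**Hypothesis 3.2 (Hopcroft).** For every $\epsilon>0$, this problem is not solvable in time $n^{4/3-\epsilon}$.

**Hypothesis 3.3 (Strong form).** For every $\epsilon>0$, it is not solvable in time $n^{4/3-\epsilon/\log\log n}$.

We introduce the strong form because the first is insensitive to the $n^{o(1)}$ factors that we want to measure. We know of no algorithm that contradicts it. Neither form is known to follow from SETH, and Erickson's bound does not cover word-RAM algorithms. Hypotheses of this kind can fail, as those for 3SUM and APSP did [AV26], so we state the main theorem as an unconditional reduction.

## 4 Main Results

Section 4.1 gives the reduction and Section 4.2 the upper bounds. Section 4.3 combines them, and Section 4.4 compares the outcome with earlier results.

### 4.1 Lower bound for a single layer

**Theorem 4.1 (Main result).** For every $C_0\ge1$ there are $\delta>0$ and $d_0$ with the following property. Let $d_0\le d\le C_0\log n$ and $k\le n^{C_0}$. If $\mathsf{CausalGrad}(n,d,B)$ is solvable in time $T(n)\ge n$, then Hopcroft's problem is solvable in time
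$$\widetilde O\Big(\frac{n^{4/3}}{k^{\delta}}\cdot\frac{T(n)}{n}\Big).$$
It suffices that the algorithm handle one attention layer with $0/1$ weights, $\|X\|_\infty\le B$ and the squared hinge loss, and return only $\mathrm dL/\mathrm dW_V$ within $n^{-3}$.

*Proof.* The reduction is Algorithm 1. Appendix D analyzes it using Lemmas A.1, B.8 and C.1. ∎

**Algorithm 1 (Incidence detection from causal gradients).**

1. Choose $\lambda=\Theta(\log k)$ and $N\approx2^\lambda/\log n$ (Section D.1).
2. Split the input into subinstances with at most $N$ points and $N$ lines (Lemma A.1). Accept if this reveals an incidence.
3. Draw a $\lambda$-bit prime $p$. Express incidence modulo $p$ as a disjunction of systems of small integer equations (Lemma B.8).
4. For every subinstance and every system, write one block of tokens (Lemma C.1).
5. Pack the blocks into sequences of length $n$. For each sequence, compute an approximation $\widetilde G$ of $\mathrm dL/\mathrm dW_V$.
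6. Accept if $\frac12\langle W_V,\widetilde G\rangle>n^{-5/2}$ for some sequence. Otherwise reject.

### 4.2 Upper bounds for multi-layer transformers

The first bound is the method of [LSS+24], with its dependence on $k$ made explicit.

**Theorem 4.2 (Causal mask).** $\mathsf{CausalGrad}(n,d,B)$ is solvable in time $n\cdot k^{O(1)}$.

**Theorem 4.3 (Full mask).** If $B\le\log n$ and $d\le\log n/(8\log\log n)$, then $\mathsf{FullGrad}(n,d,B)$ is solvable in time $\widetilde O(n)$.

*Proof.* Both theorems follow from Lemmas E.1 and E.2. ∎

### 4.3 Tight bounds and the price of the mask

**Corollary 4.4.**

- **Part 1.** Assume Hypothesis 3.2. Let $d=\Theta(\log n)$ and $B=\Omega(\sqrt{\log n})$, with arbitrary positive constants. Then $\mathsf{CausalGrad}$ needs time $n^{1+\Omega(1)}$.
- **Part 2.** Assume Hypothesis 3.3. Let $d=\Theta(\log n)$ and $B=o(\sqrt{\log n})$. Then $\mathsf{CausalGrad}$ has complexity $n^{1+\Theta(\log\log\kappa/\log\kappa)}$.
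- **Part 3.** Let $d=\lfloor\log n/(8\log\log n)\rfloor$. For $B=\lfloor\log n\rfloor$, $\mathsf{CausalGrad}$ needs time $n^{1+\Omega(1)}$ under Hypothesis 3.2. For $B=1$, it needs time $n^{1+\Omega(1/\log\log n)}$ under Hypothesis 3.3. In both cases $\mathsf{FullGrad}$ takes time $\widetilde O(n)$.

*Proof.* Put $\mathsf{lo}=\min\{d,g\}$ and $\mathsf{hi}=\max\{d,g\}$. The usual binomial estimates give
$$\log k=\Theta\big(\mathsf{lo}\cdot\log(2\,\mathsf{hi}/\mathsf{lo})\big).\tag{1}$$

In Part 1 we may lower $B$ to $\Theta(\sqrt{\log n})$. Then $g=\Theta(\log n)$ and $k=n^{\Theta(1)}$.

In Part 2, $g=\Theta(\log n/\log\kappa)$, so $k=n^{\Theta(\log\log\kappa/\log\kappa)}$. This is at least $n^{\Omega(1/\log\log n)}$ because $\kappa\le\log n$.

In Part 3, the two choices of $B$ give $k=n^{\Theta(1)}$ and $k=n^{\Theta(1/\log\log n)}$.

In every case, time $nk^{\delta/2}$ contradicts the stated hypothesis by Theorem 4.1. The upper bounds are Theorems 4.2 and 4.3. ∎

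### 4.4 Beyond the previous work

The lower bounds of [AS23, AS24, GHS+25, SXY26] concern parameters for which $k$ is at least a large power of $n$. Theorem 4.1 applies to every small power of $n$, and also to $k=n^{o(1)}$. Its dependence on $d$ and $B$ is through the same quantity $k$ as the algorithm's.

Part 3 is consistent with recursive halving. Halving produces many short unmasked instances, and they inherit the dimension and accuracy of the long one. The algorithm of Theorem 4.3 has a setup cost that only a long instance can absorb.

## 5 Technical Overview

### 5.1 One causal sequence holds many instances

Write the keys of a small instance, then its queries, and then the same keys with negated values. The queries see the first copy of the keys but not the second. Every later token sees both copies, whose contributions cancel in the numerator of attention. A causal sequence therefore holds about $n/N$ independent instances of size $N$. Under the full mask, the same sequence has output zero.

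### 5.2 Small instances inherit high precision

An error of $1/\operatorname{poly}(n)$ is extremely small for an instance of size $N=k^{\Theta(1)}$. At that precision, a signed combination of rescaled exponentials tests exactly whether an inner product is zero.

**Lemma 5.1 (Informal version of Lemma C.1).** Consider a batch of instances of integer vectors whose dimension is a small multiple of $d$, and whose entries and nonnegative inner products are small compared with $g$. One causal layer gives each query the sum of the values of the orthogonal keys in its own instance, up to a positive factor.

### 5.3 Hard batches from point–line incidence

Hopcroft's problem splits into about $(n/N)^{4/3}$ instances of size $N$. Solving these at amortized cost below $N^{4/3}$ speeds up the whole problem. Hashing modulo a prime reduces each incidence test to one congruence on about $\log N$ bits.

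The main difficulty is to replace that congruence by many small equations while keeping their *total* bit length $O(\log N)$. Any unbounded loss would destroy the bound $k^{\Omega(1)}$. Chinese remaindering stalls because there are too few small primes. In a suitable number field, one fixed prime supplies as many prime ideals as we need.

**Lemma 5.2 (Informal version of Lemma B.8).** For every $w$ between a constant and $\lambda$, incidence modulo a $\lambda$-bit prime is a disjunction of $2^{\lambda/12}$ systems. Each system has $O(\lambda/w)$ integer orthogonality equations of constant dimension with $w$-bit entries.

### 5.4 The loss discards false incidences

Hashing creates many false incidences, and a weight gradient is too short to list them. We let the loss discard them. In homogeneous integer coordinates, attention and the label together produce a positive multiple of
$$\sum_{\ell}\big(1-2\langle P,\ell\rangle^2\big),$$
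where $\ell$ ranges over the candidate lines for the point $P$. False candidates contribute negative terms. The squared hinge loss therefore responds only to true incidences.

## 6 Extensions

**Residual connections and depth.** In the hard instances, the labels read only value coordinates of query tokens, and these coordinates are zero in $X$. A residual connection thus leaves the loss unchanged. So do further residual layers with zero weights.

**Input gradients and inference.** The reduction only needs the value of $L$, so it also applies to the forward pass. Moreover, $L$ is positively homogeneous of degree two in the value columns of $X$. Euler's identity recovers it from $\mathrm dL/\mathrm dX$, so the lower bound holds for the input gradient alone.

**Orthogonal Vectors.** Hopcroft's problem is not the only possible source of hardness. Let $d=\Theta(\log n)$ and $B=O(\sqrt{\log n})$. Take the largest power of two $r\le\min\{d,g\}/6$, and put $w=\lfloor\log(d/(3r))\rfloor$. Then $rw=\Omega(\log k)$ by (1).

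Split Boolean vectors of dimension $rw$ into $r$ groups. In each group, encode a query by the indicator of its pattern, and a key by the indicator of the patterns that intersect it. Lemma C.1 applies with $d'=r2^w$, $H=1$ and $Z=r$. Take all payloads and query labels equal to the first unit vector. One gradient then decides whether any instance in a list has an orthogonal pair, for lists with $n/\log^2n$ vectors in total.

An $nk^{o(1)}$ algorithm would therefore process such lists at cost $2^{o(rw)}$ per vector. Ruling this out is a direct-sum version of the Orthogonal Vectors hypothesis.

## 7 Conclusion

For causal transformers of constant depth, the low-rank overhead in [LSS+24] is optimal up to a constant power unless Hopcroft's problem has a correspondingly faster algorithm. Without the mask, the overhead disappears when $B\le\log n$ and $d\le\log n/(8\log\log n)$. Our constant $\delta$ is very small, so the lower bounds are asymptotic statements. We leave open its best value, and whether the full mask permits near linear time at $d=\Theta(\log n)$.

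# Appendix

**Roadmap.** Section A splits Hopcroft's problem into small instances. Section B rewrites their incidence tests as small equations. Section C places a batch in one causal layer. Section D proves Theorem 4.1, and Section E proves the upper bounds.

## A Splitting Hopcroft's Problem

The following self-reduction is standard [Cla87, Cha93, Mat93].

**Lemma A.1 (Self-reduction).** Let $1\le N\le n$. In time $\widetilde O(n^{4/3}N^{-1/3})$ and with probability $1-o(1)$, one can either find an incidence or output $\widetilde O((n/N)^{4/3})$ subinstances such that:

- each has at most $N$ of the points and at most $N$ of the lines;
- every incident pair occurs together in some subinstance.

*Proof.* Put $\rho=\lceil(n/N)^{1/3}\rceil$.

**One round.** Given at most $n_1\le n$ points and $n_2\le n$ lines, sample $\rho$ of the lines with replacement. Build the vertical decomposition of their arrangement, which has $O(\rho^2)$ open trapezoids.

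There are $n^{O(1)}$ possible trapezoids. One that meets more than $c(n_2/\rho)\log n$ lines avoids the sample with probability at most $n^{-c}$. So, except with an arbitrarily small inverse-polynomial probability, every trapezoid of the decomposition meets $O((n_2/\rho)\log n)$ lines.

Locate every point, and list the lines that meet each trapezoid. By the zone theorem this takes time $\widetilde O(n_1+n_2\rho+\rho^2)$. All predicates have constant degree and are evaluated exactly.

A point on a sampled line gives an incidence. Any other point lies in a trapezoid or in the relative interior of a trapezoid's left wall. We assign it to that trapezoid, which is met by every nonvertical line through the point. Cutting the lists into groups yields $\widetilde O(\rho^2)$ subinstances with at most $\lceil n_1/\rho^2\rceil$ points and $\lceil n_2/\rho\rceil$ lines.

**Two rounds.** Apply one round, exchange points and lines by duality, and apply another round to every subinstance. This leaves $\widetilde O(\rho^4)$ subinstances with both sides of size at most $\lceil n/\rho^3\rceil\le N$. The total time is $\widetilde O(n\rho+\rho^4)=\widetilde O(n\rho)$. ∎

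## B From One Congruence to Many Small Equations

### B.1 Key concepts

Let $I(a,w)=\{x\in\mathbb Z^a:\|x\|_\infty\le2^w\}$. We write $\mathsf{Orth}(a,w)$ for the relation $\langle x,y\rangle=0$ on $I(a,w)$, and $\mathsf{Mod}(a,q)$ for the same relation on $(\mathbb Z/q)^a$.

**Definition B.1 (Cover).** A *$(t,r,a,w)$-cover* of a relation $\mathcal R$ consists of maps $\phi_{\mu,j},\psi_{\mu,j}$ into $I(a,w)$, with at most $t$ *branches* $\mu$ and at most $r$ indices $j$, such that
$$\mathcal R(x,y)\iff\exists\mu\ \forall j:\ \langle\phi_{\mu,j}(x),\psi_{\mu,j}(y)\rangle=0 .$$
We call $w$ its *width* and $rw$ its *total width*. Computing a cover means writing down the tables of its maps.

Padding with zeros increases $a$ or $r$ at will. Distributivity gives the following *composition rule*. Suppose $\mathcal R$ is a disjunction of $t$ conjunctions of $r$ relations, each of which has a $(t',r',a,w)$-cover. Then $\mathcal R$ has a $(t\,(t')^r,rr',a,w)$-cover.

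Throughout this section $u=2^{15}$, the dimension $a$ is a constant, and "large" means larger than a constant depending only on $a$. By the prime number theorem, for large $w$ there are at least $2^w/(2w)$ primes in $(2^{w-1},2^w)$.

### B.2 Lifting and Chinese remaindering

**Lemma B.2 (Lifting).** Let $w$ be large and $2\le q\le2^w$. Then $\mathsf{Mod}(a,q)$ has a $(2^{2w/u},1,au+1,w)$-cover, computable in time $2^{O(w)}$.

*Proof.* Represent residues in $[0,q)$ and let $b=\lceil q^{1/u}\rceil$. Write $x_i=\sum_{h=0}^{u-1}x_{ih}b^h$ in base $b$, and put $y_{ih}=b^hy_i\bmod q$. The integer $z=\sum_{i,h}x_{ih}y_{ih}$ is congruent to $\langle x,y\rangle$ modulo $q$, and $0\le z<auq^{1+1/u}$.

Hence the congruence holds exactly when $z=\mu q$ for an integer $0\le\mu<auq^{1/u}$. For fixed $\mu$, this says that $((x_{ih}),\mu)$ is orthogonal to $((y_{ih}),-q)$. For large $w$ there are at most $2^{2w/u}$ values of $\mu$, and all entries are at most $2^w$ in absolute value. ∎

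**Lemma B.3 (Logarithmic width reduction).** Let $w$ be large and $2\log\lambda\le w\le\lambda$. Then $\mathsf{Orth}(a,\lambda)$ has a $(2^{10\lambda/u},5\lambda/w,au+1,w)$-cover, computable in time $2^{O(\lambda)}$.

*Proof.* Choose $\lceil3\lambda/(w-1)\rceil\le5\lambda/w$ distinct primes in $(2^{w-1},2^w)$. There are enough because $2^w\ge\lambda^2$. Their product exceeds $2^{3\lambda}>a2^{2\lambda}\ge|\langle x,y\rangle|$. So the inner product vanishes exactly when it vanishes modulo each prime. Apply Lemma B.2 to each congruence and compose. ∎

### B.3 Tools from number theory

**Fact B.4 (Class field towers; see [TV02, Gur03]).** There are a prime $p_0$ and a constant $\Delta\ge1$ such that, for every power of two $s$, some number field $F$ of degree $s$ has $|\operatorname{disc}F|\le\Delta^s$ and has $p_0$ split completely.

This is the Golod–Shafarevich construction with a splitting condition. One takes a quadratic field in which $p_0$ splits and sufficiently many primes ramify. Its maximal unramified pro-$2$ extension in which the primes over $p_0$ split completely is infinite, and so has subfields of every $2$-power degree.

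**Fact B.5 (Transference [Ban93]).** For a Euclidean lattice of rank $s$, the covering radius times the minimum distance of the dual lattice is at most $s/2$.

Let $\mathcal O$ be the ring of integers of a field $F$ from Fact B.4. With $\sigma$ ranging over its $s$ embeddings into $\mathbb C$, define two norms on $F\otimes\mathbb R$:
$$\|\alpha\|_1=\frac1s\sum_\sigma|\sigma\alpha|,\qquad\|\alpha\|_2=\Big(\frac1s\sum_\sigma|\sigma\alpha|^2\Big)^{1/2}.$$
By Cauchy–Schwarz, $\|\alpha\alpha'\|_1\le\|\alpha\|_2\|\alpha'\|_2$.

**Lemma B.6 (Geometry of ideals).** Let $\mathfrak a\subseteq\mathcal O$ be a nonzero ideal of norm $\mathcal N$.

- **Part 1.** Every nonzero $\alpha\in\mathfrak a$ has $\|\alpha\|_2\ge\|\alpha\|_1\ge\mathcal N^{1/s}$.
- **Part 2.** Every class in $\mathcal O/\mathfrak a$ has a representative with $\|\alpha\|_2\le\Delta\mathcal N^{1/s}$.
- **Part 3.** At most $(1+2R/\mathcal N^{1/s})^s$ elements of $\mathfrak a$ have $\|\alpha\|_1\le R$.

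*Proof.* **Proof of Part 1.** We have $\prod_\sigma|\sigma\alpha|\ge\mathcal N$, and the claim follows from the AM–GM inequality. The same argument applies to fractional ideals.

**Proof of Part 2.** Use the Euclidean length $\sqrt s\,\|\cdot\|_2$. Up to complex conjugation, the dual lattice of $\mathfrak a$ is $(\mathfrak a\mathfrak d)^{-1}$, where $\mathfrak d$ is the different. This fractional ideal has norm at least $(\mathcal N\Delta^s)^{-1}$. By Part 1 its minimum distance is at least $\sqrt s/(\Delta\mathcal N^{1/s})$. Fact B.5 then bounds the covering radius of $\mathfrak a$ by $\sqrt s\,\Delta\mathcal N^{1/s}/2$.

**Proof of Part 3.** By Part 1, the open $\|\cdot\|_1$-balls of radius $\mathcal N^{1/s}/2$ around these elements are disjoint. They lie in the ball of radius $R+\mathcal N^{1/s}/2$. Compare volumes in real dimension $s$. ∎

### B.4 Reduction to any width

**Lemma B.7 (Arbitrary width reduction).** Let $w$ be large and $w\le\lambda$. Then $\mathsf{Orth}(a,\lambda)$ has a $(2^{69\lambda/u},32\lambda/w,(au+1)u+1,w)$-cover.

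*Proof.* Take $F$ from Fact B.4 with $16\lambda/w\le s<32\lambda/w$, and write $p_0\mathcal O=\mathfrak p_1\cdots\mathfrak p_s$. Each $\mathfrak p_j$ gives a ring embedding $\iota_j$ of $\mathcal O$ into the $p_0$-adic integers. It induces $\mathcal O/\mathfrak p_j^e\cong\mathbb Z/p_0^e$ for every $e$.

Let $b=p_0^e$ be the least power of $p_0$ with $b^u\ge2^{3\lambda}$. Since $\lambda$ is large, $|\langle x,y\rangle|<b^u\le2^{4\lambda}$ for all $x,y\in I(a,\lambda)$. Put $\mathfrak a=\mathfrak p_1^{eu}$, which has norm $b^u$.

**Step 1: Small digits.** Start from $x_i^{(0)}=x_i$. For $h=0,\dots,u-1$, use Part 2 of Lemma B.6 to choose $\xi_{ih}\in\mathcal O$ with
$$\iota_1(\xi_{ih})\equiv x_i^{(h)}\pmod b,\qquad\|\xi_{ih}\|_2\le\Delta b^{1/s}.$$
Then define the $p_0$-adic integer $x_i^{(h+1)}=(x_i^{(h)}-\iota_1(\xi_{ih}))/b$. This gives $x_i\equiv\sum_hb^h\iota_1(\xi_{ih})\pmod{b^u}$.

Likewise, choose $\chi_{ih}\in\mathcal O$ with $\iota_1(\chi_{ih})\equiv b^hy_i\pmod{b^u}$ and $\|\chi_{ih}\|_2\le\Delta b^{u/s}$. The $\xi_{ih}$ depend only on $x$, and the $\chi_{ih}$ only on $y$.

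**Step 2: Few possible values.** Let $\zeta=\sum_{i,h}\xi_{ih}\chi_{ih}$. Then
$$\iota_1(\zeta)\equiv\langle x,y\rangle\pmod{b^u},\qquad\|\zeta\|_1\le R:=au\Delta^2b^{(u+1)/s}.$$
So $\langle x,y\rangle=0$ exactly when $\zeta$ belongs to $\mathcal C=\{\nu\in\mathfrak a:\|\nu\|_1\le R\}$. We have
$$|\mathcal C|\le(1+2au\Delta^2b^{1/s})^s\le(3au\Delta^2)^s\,b\le2^{5\lambda/u}.$$
The first step is Part 3 of Lemma B.6. The last uses $b\le2^{4\lambda/u}$, $s<32\lambda/w$, and that $w$ is large.

**Step 3: Testing one value.** Let $q$ be the largest power of $p_0$ with $q\le2^w$. Since $b^{(u+1)/s}\le2^{8\lambda/s}\le2^{w/2}$, we have $q>2R$ for large $w$.

Fix $\nu\in\mathcal C$. Then $\|\zeta-\nu\|_1<q$, whereas every nonzero element of $q\mathcal O$ has $\|\cdot\|_1\ge q$. Hence
$$\zeta=\nu\iff\zeta-\nu\in q\mathcal O\iff\sum_{i,h}\iota_j(\xi_{ih})\iota_j(\chi_{ih})-\iota_j(\nu)\equiv0\pmod q\ \text{ for all }j\in[s].$$
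Each congruence is an instance of $\mathsf{Mod}(au+1,q)$. Apply Lemma B.2 and compose. The result has $s$ equations and at most $2^{5\lambda/u}2^{2ws/u}\le2^{69\lambda/u}$ branches. ∎

Lemma B.7 only asserts existence. We use it at a width where exhaustive search is cheap, so the algorithm never constructs a number field.

**Lemma B.8 (Formal version of Lemma 5.2).** There are absolute constants $a$ and $w_0$ such that, for integers $w_0\le w\le\lambda$ and $2\le p\le2^\lambda$, the relation $\mathsf{Mod}(3,p)$ has a $(2^{\lambda/12},800\lambda/w,a,w)$-cover. It is computable in time $2^{O(\lambda)}$.

*Proof.* Put $w_1=\max\{w,\lceil2\log\lambda\rceil\}$ and $w_2=\max\{w,\lceil2\log w_1\rceil\}$. Apply Lemma B.2 at width $\lambda$. Then use Lemma B.3 twice, passing to widths $w_1$ and $w_2$.

If $w_2>w$, then also $w_1>w$, and so $w_2=O(\log\log\lambda)$. In this case pass to width $w$ by Lemma B.7. The required cover has a description of $2^{O(w_2)}$ bits, so exhaustive search finds it in time $2^{2^{O(w_2)}}\le2^{O(\lambda)}$.

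The total widths after the four steps are at most $\lambda$, $5\lambda$, $25\lambda$ and $800\lambda$. By the composition rule, the logarithm of the number of branches is at most
$$(2+10+10\cdot5+69\cdot25)\,\lambda/u\le\lambda/12 .$$
There are at most four steps, so the dimension remains an absolute constant. ∎

## C Many Instances in One Causal Layer

**Lemma C.1 (Formal version of Lemma 5.1).** Suppose the following hold.

- We are given pairs $(\mathcal A_s,\mathcal B_s)$ of lists of vectors in $\mathbb Z^{d'}$, with entries at most $H$ in absolute value.
- All $x\in\bigcup_s\mathcal A_s$ and $y\in\bigcup_s\mathcal B_s$ satisfy $0\le\langle x,y\rangle\le Z$.
- $Z,H\ge1$ are powers of two, $ZH^2\le g$, and $2d'+10\le d\le C_0\log n$.
- Each item $y$ of each $\mathcal B_s$ has a *payload* $v_y\in\mathbb Z^{10}$ with $\|v_y\|_\infty\le U\le n^{O(1)}$.
- $\sum_s(|\mathcal A_s|+2(Z+1)|\mathcal B_s|)\le n$.

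Let $\varepsilon=n^{-O(1)}$. In time $\widetilde O(n+Z^2)$, one can construct $0/1$ weights and an input $X$ with $O(\log n)$-bit entries such that $\|Q\|_\infty,\|K\|_\infty\le B$ and $W_V$ is the projection onto ten coordinates. Every $x\in\mathcal A_s$ has a position $i$ at which these ten coordinates of the causal attention output equal
$$\frac1{D_{ii}}\Big(\sum_{y\in\mathcal B_s:\ \langle x,y\rangle=0}v_y+e_i\Big),\qquad\|e_i\|_\infty\le\varepsilon,\quad1\le D_{ii}\le n .$$

*Proof.* Put $\tau=B^2/(ZH^2d)$, so that $1/\tau\le C_0g\kappa$. Define $c_0,\dots,c_Z$ by
$$\sum_{t=0}^Zc_t\,\theta^t=\prod_{z=1}^Z\frac{\theta-e^{-\tau z}}{1-e^{-\tau z}}.$$
For integers $0\le z\le Z$, substituting $\theta=e^{-\tau z}$ gives
$$\sum_tc_te^{-t\tau z}=\mathbf 1[z=0].\tag{2}$$

**Size of the coefficients.** We have $\sum_t|c_t|\le\Gamma:=\prod_{z=1}^Z\coth(\tau z/2)$. We claim that $\Gamma\le n^{O(1)}$.

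If $\kappa\le1$, then $\log(1+\kappa)\ge\kappa$, so $g\kappa\le\log n+1$. Since $\coth$ is decreasing,
$$\ln\Gamma\le\frac1\tau\int_0^\infty\ln\coth(x/2)\,\mathrm dx=\frac{\pi^2}{4\tau}=O(\log n).$$

If $\kappa>1$, then
$$\Gamma\le\prod_{z=1}^g\Big(1+\frac{2C_0g\kappa}{z}\Big)\le\frac{g^g(1+2C_0\kappa)^g}{g!}\le(1+\kappa)^{O(g)}\le n^{O(1)}.$$
The first step uses $\coth x\le1+1/x$ and $Z\le g$. The third uses $g^g/g!\le e^g$. The last uses $(1+\kappa)^g\le n(1+\kappa)$.

All partial products also have coefficient sum at most $\Gamma$ in absolute value. So in time $\widetilde O(Z^2)$ we can compute $O(\log n)$-bit numbers $\widehat c_t$ with $|\widehat c_t-c_t|\le\varepsilon/(nU)$.

**Construction.** A token has a query part and a key part of $d'$ coordinates each, and a value part of ten coordinates. Its remaining coordinates are zero. The matrices $W_Q$ and $W_K$ move the query part and the key part, respectively, to the first $d'$ coordinates and discard the rest. The matrix $W_V$ projects onto the value part.

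For each $s$, write a block consisting of three runs of tokens, in this order:

1. $\big(0,\,-\frac{tB}{ZH}y,\,\widehat c_tv_y\big)$ for $y\in\mathcal B_s$ and $0\le t\le Z$;
2. $\big(\frac BHx,\,0,\,0\big)$ for $x\in\mathcal A_s$;
3. $\big(0,\,-\frac{tB}{ZH}y,\,-\widehat c_tv_y\big)$ for $y\in\mathcal B_s$ and $0\le t\le Z$.

Concatenate the blocks and pad with zero tokens. All query and key entries are at most $B$ in absolute value and are represented exactly with $O(\log n)$ bits.

**Proof of correctness.** Let $i$ be the position of $x\in\mathcal A_s$. Its score against a token made from $(y,t)$ is $-t\tau\langle x,y\rangle\le0$. Its score against every other token, including itself, is zero. Hence $1\le D_{ii}\le n$.

In the numerator, runs 1 and 3 of each earlier block cancel exactly. The mask hides run 3 of block $s$ and everything after it. What remains is
$$\sum_{y\in\mathcal B_s}v_y\sum_t\widehat c_te^{-t\tau\langle x,y\rangle}.$$
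Replacing $\widehat c_t$ by $c_t$ changes at most $n$ terms, each by at most $\varepsilon/n$ per coordinate. Equation (2) finishes the proof. ∎

## D Putting Everything Together

We prove Theorem 4.1 for sufficiently large $n$.

### D.1 Parameters

Clear denominators so that points and lines are vectors $P,\ell\in\mathbb Z^3$, incident exactly when $\langle P,\ell\rangle=0$. Choose $U=n^{O(1)}$ bounding the square of every coordinate, and put $\beta=\lceil\log(3U)\rceil$. Then $|\langle P,\ell\rangle|\le2^\beta$.

Take $a,w_0$ from Lemma B.8 and $\mathsf{lo},\mathsf{hi}$ from (1). For a small constant $\eta=\eta(C_0)>0$, set
$$J=\lfloor\eta\,\mathsf{lo}\rfloor,\quad w=w_0+\Big\lfloor\frac{\log(\mathsf{hi}/\mathsf{lo})}{8a}\Big\rfloor,\quad\lambda=Jw,\quad r=800J,\quad N=\Big\lceil\frac{2^\lambda}{40\beta}\Big\rceil .$$

Let $d_0=\lceil48/\eta\rceil$. Since $g=\Omega(\log n/\log\log n)$, we have $J\ge48$. By (1), $\lambda=\Theta(\eta\log k)$ with absolute constants. Since $k\le n^{C_0}$, a small enough $\eta$ makes each quantity $2^{O(\lambda)}$ below at most $\sqrt n$.

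Run Lemma A.1 with this $N$. Then draw a uniform prime $p\in(2^{\lambda-1},2^\lambda)$ and compute the cover of Lemma B.8. In each branch, a point becomes a tuple $(x_1,\dots,x_r)$ and a line becomes a tuple $(y_1,\dots,y_r)$ of vectors in $I(a,w)$.

### D.2 Encoding a system as one inner product

We encode tuples as vectors $\Phi,\Psi\in\mathbb Z^{d'}$. For *any* two tuples, $\langle\Phi,\Psi\rangle$ is nonnegative, and it is zero exactly when $\langle x_j,y_j\rangle=0$ for all $j$. We round its upper bound $Z$ up to a power of two. By the choice of $w$, both $2^{aw}$ and $2^{8w}$ are $O(\mathsf{hi}/\mathsf{lo})$.

**Case 1: $g\le d$.** Index coordinates by $(j,z)\in[r]\times I(a,w)$. Set
$$\Phi_{j,z}=\mathbf 1[z=x_j],\qquad\Psi_{j,z}=\mathbf 1[\langle z,y_j\rangle\ne0].$$
The inner product counts the violated equations. Here $d'\le r2^{a(w+2)}=O(\eta d)$, $H=1$, and $Z\le2r=O(\eta g)$.

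**Case 2: $g>d$.** Set $\Phi=(x_j\otimes x_j)_{j\in[r]}$ and $\Psi=(y_j\otimes y_j)_{j\in[r]}$. The inner product is $\sum_j\langle x_j,y_j\rangle^2$. Here $d'=ra^2=O(\eta d)$, $H=2^{2w}$ and $Z\le2ra^22^{4w}$. Thus $ZH^2=O(\eta g)$.

The hidden constants are absolute. For small $\eta$, both cases give $2d'+10\le d$ and $ZH^2\le g$, as Lemma C.1 requires. Since $J\ge48$, both also give $Z=\widetilde O(2^{\lambda/12})$.

### D.3 Proof of Theorem 4.1

For every subinstance and every branch, form a pair $(\mathcal A_s,\mathcal B_s)$ from the encoded points and lines. Give the line $\ell$ the payload $(1,\ell\otimes\ell)\in\mathbb Z^{10}$. A pair needs at most $N(2Z+3)\le n/2$ tokens. Pack the pairs greedily into sequences of length $n$, and apply Lemma C.1 with $\varepsilon=1/(19Un^2)$.

At the position of a point $P$, let the label be $(1,-2P\otimes P)$ on the value coordinates and zero elsewhere. Its $\ell_1$ norm is at most $19U$. All other labels are zero. Dividing the value columns of $X$ by a power of two and multiplying the labels by the same number leaves $L$ unchanged, so we may also arrange $\|X\|_\infty\le B$.

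**Proof of correctness.** Call $\ell$ a *candidate* for $P$ in a block if their encodings in that block are orthogonal. By the cover property, a line of the same subinstance is a candidate in some branch exactly when $p\mid\langle P,\ell\rangle$. At a position $i$ holding $P$, Lemma C.1 gives
$$\langle Y_i,\mathsf{Attn}(X)_i\rangle=\frac{\omega_i+e_i'}{D_{ii}},\qquad\omega_i=\sum_{\text{candidates }\ell}\big(1-2\langle P,\ell\rangle^2\big),\qquad|e_i'|\le n^{-2}.$$

If there is no incidence, then every $\omega_i\le0$. Every sequence then has $L\le n\cdot n^{-4}=n^{-3}$.

Otherwise, fix an incident pair $(P^*,\ell^*)$ and a subinstance containing it. A nonzero integer of absolute value at most $2^\beta$ has at most $2\beta/\lambda$ prime divisors above $2^{\lambda-1}$. So $p$ divides it with probability at most $4\beta2^{-\lambda}$.

The subinstance has at most $N-1\le2^\lambda/(40\beta)$ other lines. With probability at least $9/10$, all candidates for $P^*$ there are therefore truly incident. In a branch where $\ell^*$ is a candidate, we then have $\omega_i\ge1$. The sequence containing that block has $L\ge1/(2n^2)$.

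The loss is differentiable and positively homogeneous of degree two in $W_V$. Hence
$$L=\tfrac12\big\langle W_V,\ \mathrm dL/\mathrm dW_V\big\rangle .$$
The matrix $W_V$ has ten nonzero entries, all equal to one. An entrywise error of $n^{-3}$ thus determines $L$ within $5n^{-3}$, and the threshold $n^{-5/2}$ separates the two cases. Taking the median of $O(\log n)$ runs makes all estimates correct with probability $1-o(1)$.

**Proof of running time.** The total number of tokens is
$$\widetilde O\big((n/N)^{4/3}\big)\cdot2^{\lambda/12}\cdot N(2Z+3)=\widetilde O\big(n^{4/3}N^{-1/3}2^{\lambda/6}\big)=\widetilde O\big(n^{4/3}2^{-\lambda/6}\big).$$
The first step uses $Z=\widetilde O(2^{\lambda/12})$, and the second uses $N\ge2^\lambda/(40\beta)$.

Each token is written in polylogarithmic time from the tables. The splitting and the construction of the tables fit within the same bound. Every sequence except the last is at least half full, so there are $\widetilde O(n^{1/3}2^{-\lambda/6})$ gradient calls. Finally, $2^{\lambda/6}\ge k^\delta$ for a constant $\delta=\Omega(\eta)$ that depends only on $C_0$. ∎

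## E Fast Computation With and Without the Mask

An *exact product* is the following task. The input consists of integer vectors $\mathbf q_i,\mathbf k_j\in\mathbb Z^d$ with $O(\log n)$-bit entries, an integer polynomial $E$ of degree $O(g)$, and integers $v_j$. The coefficients of $E$ and the $v_j$ have $O(g\log n)$ bits. The output is
$$\sum_jM_{ij}\,E(\langle\mathbf q_i,\mathbf k_j\rangle)\,v_j\qquad\text{for all }i\in[n],$$
or the same with $M^\top$ in place of $M$.

**Lemma E.1 (Reduction to exact products).** For either mask, gradient approximation reduces to $O(d^2)$ exact products and $n\operatorname{poly}(g,\log n)$ further time.

*Proof.* **Closed forms.** Let $S=fV$ be the output of an attention module, and let $G=\mathrm dL/\mathrm dS$. Put
$$\Pi=f\odot(GV^\top)-\operatorname{diag}((G\odot S)\mathbf 1_d)\,f.$$
The chain rule gives
$$\frac{\mathrm dL}{\mathrm dV}=f^\top G,\qquad\frac{\mathrm dL}{\mathrm dQ}=\frac{\Pi K}d,\qquad\frac{\mathrm dL}{\mathrm dK}=\frac{\Pi^\top Q}d .$$
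Since $f\odot(GV^\top)=\sum_{c=1}^d\operatorname{diag}(G_{*,c})\,f\operatorname{diag}(V_{*,c})$, these need $O(d^2)$ products of $f$ or $f^\top$ with polynomially bounded vectors.

**Error propagation.** The forward and backward passes have $O(m)=O(1)$ stages. On polynomially bounded inputs, each stage is $n^{O(1)}$-bounded and $n^{O(1)}$-Lipschitz. This follows from tameness and the Lipschitz continuity of softmax. It therefore suffices to evaluate each stage within $n^{-c}$ for a large constant $c$, rounding to $O(\log n)$ bits. We clip the computed $Q$ and $K$ to $[-B,B]$, which does not increase their error.

**Polynomial approximation.** Put $R=B^2$. From $\ln(1+\kappa)\le\kappa/\sqrt{1+\kappa}$ we get $g\ge R\sqrt{1+\kappa}\,\ln2$. For an integer $c'\ge11$, the first $c'g$ terms of the Taylor series of $\exp$ have relative error on $[-R,R]$ at most
$$e^{2R}\Big(\frac{eR}{c'g}\Big)^{c'g}\le e^{2R-c'g}(1+\kappa)^{-c'g/2}\le n^{-c'/2}.$$

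Use this polynomial to define $\widetilde A$, $\widetilde D$ and $\widetilde f$. Then $\|\widetilde f-f\|_\infty=O(n^{-c'/2})$. After clearing denominators, multiplication by $M\odot\widetilde A$ or its transpose is an exact product, and this also yields $\widetilde D$. The entries of $\widetilde A$ and the diagonal entries of $\widetilde D$ lie in $[e^{-R}/2,\,2ne^R]$. So divisions by $\widetilde D$ need only $O(R+\log n)=O(g+\log n)$ bits. ∎

**Lemma E.2 (Cost of an exact product).**

- **Part 1.** With the causal mask, an exact product takes time $nk^{O(1)}$.
- **Part 2.** With the full mask, it takes time $(n+O(g\log n)^{2d})\operatorname{poly}(g,\log n)$. This is $\widetilde O(n)$ under the assumptions of Theorem 4.3.

*Proof.* **Proof of Part 1.** Let $E$ have degree at most $c'g$. Expand $E(\langle\mathbf q,\mathbf k\rangle)=\sum_\alpha e_\alpha\mathbf q^\alpha\mathbf k^\alpha$. The number of terms is at most
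$$\binom{d+c'g}{d}=\prod_{i=1}^d\Big(1+\frac{c'g}i\Big)\le\prod_{i=1}^d\Big(1+\frac gi\Big)^{c'}=k^{c'}.$$
For each $\alpha$, take prefix sums of $\mathbf k_j^\alpha v_j$ to apply $M$, or suffix sums to apply $M^\top$. All integers have $O(g\log n)$ bits. Since $k\ge g=\Omega(\log n/\log\log n)$, factors $\operatorname{poly}(g,\log n)$ are $k^{O(1)}$.

**Proof of Part 2.** The outputs have $O(g\log n)$ bits, so they are determined by their residues modulo all primes up to some $p_{\max}=O(g\log n)$.

Fix such a prime $p$. Add up the $v_j$ within each residue class of $\mathbf k_j$ in $(\mathbb Z/p)^d$. For each of the $p^d$ possible query residues, compute the answer modulo $p$ by summing over the $p^d$ key classes. Answer every query by lookup, and finish by Chinese remaindering. The time is $(n+p_{\max}^{2d})\operatorname{poly}(g,\log n)$.

If $B\le\log n$, then $g=O(B^2+\log n)=O(\log^2n)$, so $p_{\max}\le\log^4n$ for large $n$. If also $d\le\log n/(8\log\log n)$, then $p_{\max}^{2d}\le n$. ∎
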